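# Better-than-Random Multiclass Models under Costs and Class Mergers, and Their Volume in the ROC Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Foulle (2025) showed that a model with $m$ classes does at least as well as chance on every One versus Rest task, for all prevalences, exactly when its generalized likelihood ratios are at least 1. For $m=3$, these decent models fill 10% of the ROC space. We extend both results. We characterize the models that do at least as well as chance for an arbitrary cost matrix, and those that do so after any merger of classes into groups of size at most $s$. The earlier characterization is the case $s=1$. Stability under all mergers is equivalent to doing at least as well as chance for every cost satisfying the triangle inequality, and it can be tested with $m(m-1)/2$ inequalities. We then measure these sets. Decent models fill exactly $5479/369600$ of the ROC space for $m=4$, and a fraction

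$$m^{-m}\exp\Big(\tfrac12(\log m+\gamma-1)^2\Big)\Big(1+O\Big(\frac{\log^4m}{m}\Big)\Big)$$

as $m\to\infty$, where $\gamma$ is Euler's constant. The fraction falls to $(s/m)^{(1+o(1))sm}$ for groups of size $s=o(m)$, and to $(e/4)^{(1+o(1))m^2}$ when all mergers are allowed.

## 1 Introduction

A classifier is often used under conditions that differ from those of its evaluation. Class frequencies change, some errors cost more than others, and fine classes are grouped into coarse ones. With two classes, the sign of Youden's $J$ decides whether the model beats chance, whatever the frequencies and the positive error costs. With more classes, these changes lead to different requirements. Our objective is to describe the requirements exactly and to measure how demanding they are.

The closest work is Foulle (2025), which settles the question for changes of prevalence. That article leaves costs aside, shows by an example that its criterion does not survive class mergers, and computes the volume of decent models for three classes. This computation revises that of Ferri et al. (2003) and responds to the objections of Edwards et al. (2005) to ROC hypervolumes. We know of no earlier value or asymptotic formula for this volume beyond three classes.

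Our chance baseline for costs is that of the weighted $\kappa$ of Cohen (1968). Warrens (2010) studies how mergers change $\kappa$ on a given table. Other baselines are used by Bressan et al. (2024), for cost-sensitive boosting, and by Piérard et al. (2026), whose classification skill scores are defined at fixed prevalences. Here one model has to meet the baseline for all prevalences at once.

Section 2 recalls the definitions and the known characterization.

Section 3 generalizes that characterization to costs and mergers, and shows that the two extensions lead to the same models. It also identifies the costs covered by the likelihood ratio criterion: for $m\ge4$, they are essentially the class-weighted error rates.

Section 4 is devoted to volumes. We obtain the exact value for four classes. We then give an asymptotic equivalent for the volume of models whose likelihood ratios all exceed a fixed threshold, which includes decent models. Finally, we treat models that are stable under mergers.

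## 2 Reminders on Decent Models

The target variable $y$ and the model $\hat y$ take values in $\{0,\dots,m-1\}$, with $m\ge2$. Logarithms are natural and $x_+=\max(x,0)$.

**Definition 1.**

- *The prevalences are $\lambda_i=\mathbb P(y=i)>0$. The normalized confusion matrix is $M_{ij}=\mathbb P(\hat y=j\mid y=i)$, and it stays fixed when $\lambda$ varies.*
- *We write $\mu_j=\sum_i\lambda_iM_{ij}$, $M_i(S)=\sum_{j\in S}M_{ij}$ and $\mathrm{LR}_{i,j}=M_{jj}/M_{ij}$.*
- *A model is* uninformative *if all rows of $M$ are equal. It is* decent *if it is not uninformative and $M_{jj}\ge M_{ij}$ for all $i,j$. All other models are* bad.
- *The ROC space is the set of row stochastic $m\times m$ matrices. The* fraction *occupied by a subset is its volume divided by the total volume. Equivalently, it is the probability of the subset when the rows are independent and uniform on the simplex.*

For a nonempty proper set $S$ of classes, the "$S$ versus Rest" model predicts the event $\{y\in S\}$ by $\{\hat y\in S\}$. This binary model is decent or uninformative exactly when

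$$\mathbb P(y\in S,\hat y\in S)\ge\mathbb P(y\in S)\,\mathbb P(\hat y\in S).$$

**Definition 2.** *Let $1\le s\le m-1$. A model is* $s$-stable *if this inequality holds for every $\lambda$ and every $S$ with $|S|\le s$. It is* stable *if it is $s$-stable for every $s$. We denote by $v_{m,s}$ and $v_m$ the fractions occupied by $s$-stable and stable models.*

In these terms, the results we extend read as follows.

**Proposition 1** (Foulle 2025, Sections 4.1 and 4.4). *A model is $1$-stable if and only if it is decent or uninformative. Moreover $v_{2,1}=1/2$ and $v_{3,1}=1/10$.*

Uninformative models have volume zero, so $v_{m,1}$ is the fraction of decent models.

## 3 Links between Costs and Class Mergers

### 3.1 Arbitrary Costs

**Definition 3.** *A cost matrix is a real matrix $L$, where $L_{ij}$ is the cost of predicting $j$ in class $i$. We set*

$$\mathrm{Gain}_L=\sum_{i,j}\lambda_i(\mu_j-M_{ij})L_{ij},\qquad \Delta_{ik}=\sum_j(M_{ij}-M_{kj})(L_{kj}-L_{ij}).$$

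*The cost is a* quasi-metric *if $L\ge0$, $L_{ii}=0$ and $L_{ij}\le L_{ik}+L_{kj}$ for all $i,j,k$. Symmetry is not required.*

The gain is the saving over a random model with the same prediction rates. It is the numerator of the weighted $\kappa$.

**Theorem 1.** *For any cost matrix,*

$$\mathrm{Gain}_L=\sum_{i<k}\lambda_i\lambda_k\Delta_{ik}.$$

*The gain is non-negative for all prevalences if and only if all $\Delta_{ik}$ are non-negative. It is positive for all prevalences if and only if, in addition, one of them is positive.*

*Proof.* Since $\mu_j-M_{ij}=\sum_k\lambda_k(M_{kj}-M_{ij})$, the gain equals $\sum_{i,k}\lambda_i\lambda_k\sum_j(M_{kj}-M_{ij})L_{ij}$. Grouping $(i,k)$ with $(k,i)$ gives the identity. When $\lambda_i$ and $\lambda_k$ tend to $1/2$, the gain tends to $\Delta_{ik}/4$. Both equivalences follow. $\square$

The identity is the usual symmetrization of a covariance, and $\Delta_{ik}\ge0$ is the two-cycle case of the monotonicity condition of Rochet (1987). Theorem 1 of Foulle (2025) corresponds to a matrix $L$ with a single non-zero entry, on the diagonal. The next result shows that the likelihood ratio criterion covers little more than these costs.

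**Proposition 2.** *Let $m\ge4$. Every $1$-stable model has $\mathrm{Gain}_L\ge0$ for all prevalences if and only if*

$$L_{ij}=\alpha_i+\beta_j-w_i\mathbf 1_{i=j}$$

*for some real numbers $\alpha_i,\beta_j$ and some $w_i\ge0$.*

*Proof.* For such a cost, $\Delta_{ik}=w_i(M_{ii}-M_{ki})+w_k(M_{kk}-M_{ik})\ge0$.

Conversely, for any map $f$ from classes to classes without a fixed point, the matrix $M_{ij}=\mathbf 1_{j\ne f(i)}/(m-1)$ is $1$-stable. Fix $i\ne k$ and put $g_j=L_{kj}-L_{ij}$. The inequality $\Delta_{ik}\ge0$ reads $g_{f(k)}\ge g_{f(i)}$. Varying $f$, we find that $g$ equals a constant $c_{ik}$ outside $\{i,k\}$, and that $g_i\ge c_{ik}$.

Since $m\ge4$, there is a column outside any three distinct indices $i,k,l$, so $c_{ik}+c_{kl}=c_{il}$. Also $c_{ki}=-c_{ik}$. Hence $c_{ik}=\alpha_k-\alpha_i$ for some $\alpha$. Then $L_{ij}-\alpha_i$ takes the same value $\beta_j$ for all $i\ne j$. Finally, $g_i\ge c_{ik}$ says that $w_i=\alpha_i+\beta_i-L_{ii}\ge0$. $\square$

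### 3.2 Stable Models

A *merger* partitions the classes into at least two groups and replaces $y$ and $\hat y$ by their groups.

**Theorem 2.** *For $1\le s\le m-1$, the following statements are equivalent:*

1. *The model is $s$-stable.*
2. *For all prevalences, every merger into groups of size at most $s$ gives a decent or uninformative model.*
3. *For all $i\ne k$, the difference $M_{ii}-M_{ki}$ is at least the sum of the $s-1$ largest numbers $(M_{kj}-M_{ij})_+$, $j\notin\{i,k\}$.*

*Proof.* Apply Theorem 1 to $L_{ij}=-\mathbf 1_{i\in S}\mathbf 1_{j\in S}$. The gain is $\mathbb P(y\in S,\hat y\in S)-\mathbb P(y\in S)\mathbb P(\hat y\in S)$. Therefore statement 1 is equivalent to

$$M_i(S)\ge M_k(S)\qquad\text{whenever } |S|\le s,\ i\in S,\ k\notin S.\tag{1}$$

Minimizing $M_i(S)-M_k(S)$ over $S$, with $i$ and $k$ fixed, shows that (1) is equivalent to statement 3.

For groups $S$ and $S'$, the probability $\mathbb P(\hat y\in S\mid y\in S')$ is an average of the $M_k(S)$, $k\in S'$. So (1) implies statement 2. Conversely, merge $S$ and leave the other classes alone. Statement 2 gives $\mathbb P(\hat y\in S\mid y\in S)\ge M_k(S)$ for $k\notin S$, and letting $\lambda_i\to1$ gives (1). $\square$

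Condition (1) for $S$ is the same as for its complement. A model is therefore stable as soon as it is $\lfloor m/2\rfloor$-stable. In particular, decent models are stable when $m\le3$. Up to $\lfloor m/2\rfloor$, all the levels are distinct.

**Example 1.** *Let $m\ge2s+2$. Take a vector $z$ with $s$ entries equal to $1$, $s$ entries equal to $-1$, and all others zero, including $z_0$ and $z_1$. Let $V$ have first two rows $z/2$ and $-z/2$ and all other rows zero. Let $U$ have all entries $1/m$, and for small $\varepsilon>0$ put*

$$M=U+\varepsilon\big((s-\tfrac12)(I-U)+V\big).$$

*For $\{i,k\}=\{0,1\}$, statement 3 reads $s-\frac12\ge s-1$ at level $s$, and $s-\frac12\ge s$ at level $s+1$. For any other pair, its left side is at least $\varepsilon(s-1)$ and its right side at level $s$ is at most $\varepsilon(s-1)/2$. Thus $M$ is $s$-stable but not $(s+1)$-stable.*

**Theorem 3.** *Let $N$ be the matrix $M$ with its diagonal replaced by zeros. The following statements are equivalent:*

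1. *The model is stable.*
2. *$\mathrm{Gain}_L\ge0$ for all prevalences and every quasi-metric cost $L$.*
3. *For all $i<k$,*

$$\sum_j\max(N_{ij},N_{kj})\le1.\tag{2}$$

*Proof.* Fix $i\ne k$ and put $\delta_j=M_{ij}-M_{kj}$. The rows sum to 1 and $x+x'+|x-x'|=2\max(x,x')$, so

$$D:=\delta_i-\delta_k-\sum_{j\ne i,k}|\delta_j|=2\Big(1-\sum_j\max(N_{ij},N_{kj})\Big).$$

Since $\sum_j\delta_j=0$, we have $2\sum_{j\in S}\delta_j=\sum_{j\in S}\delta_j-\sum_{j\notin S}\delta_j$. The minimum of this quantity over the sets containing $i$ but not $k$ is $D$. By (1), statements 1 and 3 are equivalent.

Let $L$ be a quasi-metric and $g_j=L_{kj}-L_{ij}$. The triangle inequality gives $g_k\le g_j\le g_i$ for every $j$. With $c=(g_i+g_k)/2$ and $r=(g_i-g_k)/2\ge0$, we get

$$\Delta_{ik}=\sum_j\delta_j(g_j-c)\ge rD.$$

By Theorem 1, statement 3 implies statement 2.

Finally, $L_{ij}=|\mathbf 1_{i\in S}-\mathbf 1_{j\in S}|$ is a quasi-metric, with $\Delta_{ik}=2(M_i(S)-M_k(S))$ for $i\in S$ and $k\notin S$. So statement 2 implies (1) for every $S$. $\square$

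Thus $O(m^3)$ operations suffice to check all mergers, all quasi-metric costs and all prevalences. Some restriction on the costs is needed. If we allow a cost that charges only the error $(i,j)$, Theorem 1 forces $M_{ij}$ to be the minimum of its column. Requiring this for all $i\ne j$ leaves a set of volume zero when $m\ge3$.

**Example 2.** *In Example 6 of Foulle (2025), a decent four-class model becomes bad after a merger. The first and last rows of $N$ are $(0,1,2,2)/8$ and $(3,2,1,0)/8$. The sum in (2) is $9/8$, which detects the failure without trying any merger.*

## 4 Volumes in the ROC Space

### 4.1 Decent Models with Four Classes

**Proposition 3.** *We have $v_{4,1}=5479/369600$. Bad four-class models therefore occupy $364121/369600\approx98.52\%$ of the ROC space.*

*Proof.* Let $f(j)$ be the row containing the maximum of column $j$, which is almost surely unique. By symmetry, $f$ is injective with probability $24v_{4,1}$. It cannot be constant, since the rows have equal sums. Möbius inversion over the partitions of the four columns gives

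$$24v_{4,1}=1-6P_2+8P_3+3P_{22},\tag{3}$$

where $P_2=\mathbb P(f(0)=f(1))$, $P_3=\mathbb P(f(0)=f(1)=f(2))$ and $P_{22}=\mathbb P(f(0)=f(1),\,f(2)=f(3))$.

Any three entries of a row have density 6 on their simplex. Conditioning on the winning row, we find

$$P_2=4\int_{x+x'\le1}6(1-x-x')\big(3xx'(2-x-x')\big)^3=\frac{648}{140}\int_0^1t^7(1-t)(2-t)^3dt=\frac{63}{550},$$

$$P_3=4\int_{x+x'+x''\le1}6\,(6xx'x'')^3=\frac{4\cdot6^7}{12!}=\frac9{3850}.$$

For $P_{22}$, there are 12 choices of the two winning rows. Let $d_j$ be the column maxima and $t=\sum_jd_j-1$. Given $d$, the two winning rows range over segments of lengths $\Lambda_t(d_2,d_3)$ and $\Lambda_t(d_0,d_1)$, where $\Lambda_t(a,b)$ is the length of $\{x\in[0,t]:x\le a,\ t-x\le b\}$. Hence

$$P_{22}=12\cdot36\int\Lambda_t(d_0,d_1)\Lambda_t(d_2,d_3)\,F^2\,\mathrm dd,$$

where $F$ is the probability that a further row lies below $d$. Only $0\le t\le\min(d_0+d_1,d_2+d_3)$ contributes. In that region, inclusion–exclusion applied to the differences between $d$ and the row gives

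$$F=t^3-\sum_jX_j+\sum_{j\in\{0,1\},\,k\in\{2,3\}}Y_{jk},\qquad X_j=(t-d_j)_+^3,\quad Y_{jk}=(t-d_j-d_k)_+^3.$$

The integrand is homogeneous of degree 8 in $(d,t)$. Letting $t$ vary freely and inserting the weight $e^{t-\sum d_j}$ therefore multiplies the integral by $\int_0^\infty r^{12}e^{-r}dr=12!$. So $P_{22}=432\,W/12!$, where

$$W=\int e^{-t}k_t(d_0,d_1)k_t(d_2,d_3)F^2\,\mathrm dd\,\mathrm dt,\qquad k_t(a,b)=\Lambda_t(a,b)e^{t-a-b}.$$

The definition of $\Lambda_t$ gives three facts:

- The total mass of $k_t$ is $t$.
- Its marginal at $a<t$ is $1-e^{-a}$.
- For $a,b<t$, it equals $ze^{-z}$ with $z=(a+b-t)_+$.

We expand $F^2$, noting that $Y_{02}Y_{13}=Y_{03}Y_{12}=0$ in the region of integration. Up to symmetry, ten terms remain. In the table, $w(r)=e^{-r}-e^{-2r}$ and all variables range over $(0,\infty)$. The variables $x,x'$ are arguments of the positive parts, and $r,r'$ are maxima $d_j$ to which the second fact applies. The exception is $X_0X_2$, where $r=|d_0-d_2|$ and $\min(d_0,d_2)$ has been integrated out.

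| Term | Coefficient | Reduced integrand | Integral |
|---|---|---|---|
| $t^6$ | $1$ | $t^8e^{-t}$ | $40320$ |
| $t^3X_0$ | $-8$ | $(r+x)^4x^3e^{-x}w(r)$ | $13239/2$ |
| $X_0^2$ | $4$ | $(r+x)x^6e^{-x}w(r)$ | $3060$ |
| $t^3Y_{02}$ | $8$ | $(r+r'+x)^3x^3e^{-x}w(r)w(r')$ | $738$ |
| $X_0Y_{02}$ | $-16$ | $(r'+x)^3x^3e^{-x}w(r)w(r')$ | $3159/8$ |
| $Y_{02}^2$ | $4$ | $x^6e^{-x}w(r)w(r')$ | $180$ |
| $X_0X_2$ | $8$ | $(r+x)^3x^3e^{-x}(e^{-r}-e^{-2r}/3)$ | $4413/4$ |
| $X_0X_1$ | $4$ | $(z+x+x')\,z(xx')^3e^{-2z-x-x'}$ | $81$ |
| $X_1Y_{02}$ | $-16$ | $z(xx')^3e^{-2z-x-x'}w(r)$ | $9/2$ |
| $Y_{02}Y_{12}$ | $8$ | $z(xx')^3e^{-2z-x-x'}e^{-r}w(r)$ | $3/2$ |

Each value follows from $\int_0^\infty x^ke^{-ax}dx=k!/a^{k+1}$. The weighted sum is $W=9000$, so $P_{22}=5/616$. Equation (3) becomes

$$24v_{4,1}=\frac{15400-10584+288+375}{15400}=\frac{5479}{15400}.\qquad\square$$

### 4.2 Decent Models and Weak Classifiers with Many Classes

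Fix $\theta>0$, and let $p_m(\theta)$ be the fraction of models with $\mathrm{LR}_{i,j}\ge\theta$ for all $i\ne j$. Then $p_m(1)=v_{m,1}$. For $\theta>1$, this is the lower bound on likelihood ratios proposed by Foulle (2025) for weak classifiers.

We express the volume through densities of sums of exponential variables. This device is standard, see Barvinok & Hartigan (2010) and Chatterjee et al. (2010). Here $m$ densities are multiplied together, so each must be found with relative error $o(1/m)$.

Throughout this section $m$ is large, $\ell=\log m$, and constants may depend on $\theta$. We write $\psi=\Gamma'/\Gamma$ and

$$c_m=\frac{\Gamma(\theta+1)\Gamma(m)}{\Gamma(m+\theta)},\qquad\eta=\ell-\psi(\theta+1),\qquad\sigma^2=\psi'(\theta+1).$$

Let $d_0,\dots,d_{m-1}$ be independent, with density $\theta c_m^{-1}e^{-\theta d}(1-e^{-d})^{m-1}$ on $(0,\infty)$. Thus $e^{-d_j}$ has the law $\mathrm{Beta}(\theta,m)$. Put

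$$q_j=\frac1{e^{d_j}-1},\qquad a_j=q_jd_j,\qquad b_j=q_j(1+q_j)d_j^2=\frac{(d_j/2)^2}{\sinh^2(d_j/2)},\qquad u_j=\theta(d_j-\eta)-2.$$

Both $a_j$ and $b_j$ lie in $[0,1]$. Let $Q,A,B$ be the sums of the $q_j,a_j,b_j$, and let $U_1,U_2$ be the averages of the $u_j,u_j^2$.

Given $d$, let $f_i$ be the convolution, over $j\ne i$, of the truncated exponential densities $(1+q_j)e^{-x}\mathbf 1_{[0,d_j]}(x)$. Finally, set

$$n=m-2,\qquad h(x)=\frac{x_+^ne^{-x}}{n!},\qquad\rho_i=\frac{f_i(m-\theta d_i)}{h(n)},\qquad Z=\prod_i\rho_i.$$

**Lemma 1.** *We have $p_m(\theta)=e\,c_m^m\,\mathbb E[Z]\,(1+O(1/m))$.*

*Proof.* Each row of $mM$ is uniform on a simplex of volume $m^{m-1}/(m-1)!$, where volumes are computed by omitting one coordinate. Write the diagonal entries of $mM$ as $\theta d_i$. The other entries of row $i$ must satisfy $0\le x_j\le d_j$ and $\sum_{j\ne i}x_j=m-\theta d_i$. The product of the truncated densities is constant on this slice, so the slice has volume

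$$f_i(m-\theta d_i)\,e^{m-\theta d_i}\prod_{j\ne i}(1-e^{-d_j}).$$

Multiplying over $i$ and integrating over the diagonal gives

$$p_m(\theta)=c_m^m\Big(\frac{h(n)}{m^me^{-m}/m!}\Big)^m\,\mathbb E[Z].$$

By Stirling's formula, the ratio in parentheses is $\sqrt{m/n}\,(1+O(m^{-2}))=1+1/m+O(m^{-2})$. $\square$

**Lemma 2.** *The variables $Q,A,B,U_1,U_2$ have variance $O(\ell^4/m)$, and*

$$\mathbb EQ=O(1),\qquad\mathbb EA=\theta\eta+O(\ell/m),\qquad\mathbb EB=\theta(\eta^2+\sigma^2)+O(\ell^2/m),$$

$$\mathbb EU_1=-1+O(1/m),\qquad\mathbb EU_2=\theta^2\sigma^2+2+O(1/m).$$

*Let $T=m^{1/20}$. Let $\Omega$ be the event that these five variables are within $1$ of their means and that $d_j\le T$ and $mq_j\le T$ for all $j$. Then $\mathbb P(\Omega^c)\le e^{-cT}$ for some $c>0$.*

*Proof.* The variable $-\log\mathrm{Beta}(\alpha,\beta)$ has cumulant generating function $\log\Gamma(\alpha-t)-\log\Gamma(\alpha+\beta-t)$, up to a constant. For fixed $\alpha$ and $\beta=m+O(1)$, its mean is $\ell-\psi(\alpha)+O(1/m)$, its variance is $\psi'(\alpha)+O(1/m)$, and its third and fourth cumulants are bounded.

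Multiplying the density of $d_j$ by $q_j^r(1+q_j)^{r'}$ gives the density of this variable for $(\alpha,\beta)=(\theta+r,\,m-r-r')$, times

$$\frac{\Gamma(\theta+r)}{\Gamma(\theta)}\,m^{-r}\,(1+O(1/m)).$$

The means follow from $(r,r')=(0,0),(1,0),(1,1)$, together with $\psi(\theta+1)=\psi(\theta)+1/\theta$ and $\psi'(\theta)=\sigma^2+1/\theta^2$. The choices $(0,0),(2,0),(2,2)$ show that $mq_j$, $ma_j$, $mb_j$, $u_j$ and $u_j^2$ have second moments $O(\ell^4)$. Our five variables are the averages of these quantities, which gives the variances.

From the density of $d_j$,

$$\mathbb P(d_j>T)\le c_m^{-1}e^{-\theta T},\qquad\mathbb P(mq_j>T)\le c_m^{-1}(1+T/m)^{-(m-1)},$$

and $c_m^{-1}=O(m^\theta)$. Replace the $j$th term of each average by zero when one of these two events occurs. By the Cauchy–Schwarz inequality, the means change by $o(1)$. The new terms are independent and bounded by $O(T^3)$. By the inequality of Hoeffding (1963), their averages deviate from their means by more than $1/2$ with probability at most $2e^{-c'm/T^6}$. A union bound finishes the proof. $\square$

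The next bound allows us to discard $\Omega^c$.

**Lemma 3.** *We have $\mathbb E[Z^2]\le e^{O(\ell^3)}$.*

*Proof.* The characteristic function $\varphi_j$ of the $j$th truncated density satisfies

$$|\varphi_j(t)|^2=\frac{1+4q_j(1+q_j)\sin^2(td_j/2)}{1+t^2}.$$

We claim that $|\varphi_j(t)|\le(1+t^2)^{b_j-1/2}$. If $d_j<2$, then $b_j>1/\sinh^2(1)>1/2$ and the claim follows from $|\varphi_j|\le1$. If $d_j\ge2$, the numerator is at most $1+b_j\min(t^2,1)\le(1+t^2)^{2b_j}$.

Suppose that $B\le m/4$, and put $m'=m-1-2B$. Fourier inversion gives

$$\sup f_i\le\frac1{2\pi}\int(1+t^2)^{-m'/2}dt=\frac{\Gamma((m'-1)/2)}{2\sqrt\pi\,\Gamma(m'/2)}=\frac{1+O(1/m)}{\sqrt{2\pi m'}}.$$

Since $h(n)=(2\pi m)^{-1/2}(1+O(1/m))$, we get $Z\le e^{O(1+B)}$.

If $B>m/4$, we use $\sup f_i\le1+q_{i+1}$, with indices modulo $m$, and $1/h(n)\le m$. In both cases,

$$Z\le C\prod_jm^{4b_j}(1+q_j).$$

By independence, it remains to show that $\mathbb E[m^{8b_0}(1+q_0)^2]\le1+O(\ell^3/m)$. On $\{d_0\ge\ell/2\}$, both $q_0$ and $\ell b_0$ are uniformly $o(1)$. The integrand is then $1+O(q_0+\ell b_0)$, and Lemma 2 applies. The set $\{d_0<\ell/2\}$ contributes at most $m^8c_m^{-1}(1-m^{-1/2})^{m-3}=o(1/m)$. $\square$

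**Theorem 4.** *For every fixed $\theta>0$, as $m\to\infty$,*

$$p_m(\theta)=\Big(\frac{\Gamma(\theta+1)\Gamma(m)}{\Gamma(m+\theta)}\Big)^m e^{\Phi}\Big(1+O\Big(\frac{\log^4m}m\Big)\Big),$$

*where*

$$\Phi=\frac\theta2\Big((\log m-\psi(\theta+1))^2-(\theta-1)\psi'(\theta+1)\Big).$$

*In particular, the fraction of decent models is*

$$v_{m,1}=m^{-m}\exp\Big(\tfrac12(\log m+\gamma-1)^2\Big)\Big(1+O\Big(\frac{\log^4m}m\Big)\Big).$$

*Proof.* We first work on $\Omega$, where $Q=O(1)$, $A=O(\ell)$ and $B=O(\ell^2)$.

The $j$th truncated density is the convolution of the standard exponential density with the signed measure $(1+q_j)\delta_0-q_j\delta_{d_j}$, where $\delta_x$ is a point mass. This measure has mass 1, first moment $-a_j$ and centered second moment $-b_j$. Let $\nu_i$ be the convolution of these measures over $j\ne i$. Since $h$ is the convolution of $m-1$ exponential densities, $f_i=h*\nu_i$. Thus

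$$\rho_i=\int\frac{h(n-z)}{h(n)}\,\nu_i(dx),\qquad z=x+\theta d_i-2.$$

We have $h'(n)=0$, $h''(n)=-h(n)/n$ and $h'''(n)=2h(n)/n^2$. Fourier inversion gives

$$\sup|h^{(4)}|\le\frac1{2\pi}\int t^4(1+t^2)^{-(m-1)/2}dt=O(m^{-5/2}).$$

Taylor's formula therefore yields, uniformly for real $z$,

$$\frac{h(n-z)}{h(n)}=1-\frac{z^2}{2n}+O\Big(\frac{1+z^4}{m^2}\Big).\tag{4}$$

To integrate the remainder, note that $q_je^{d_j/\ell}$ is at most $e^2q_j$ if $d_j\le2\ell$, and at most $2e^2/m^2$ otherwise. Hence

$$\int e^{x/\ell}\,|\nu_i|(dx)\le\prod_j\big(1+q_j+q_je^{d_j/\ell}\big)=O(1).$$

As $\nu_i$ is supported on $[0,\infty)$, this implies $\int(1+z^4)\,d|\nu_i|=O(\ell^4+d_i^4)$.

First moments and centered second moments add under convolution of signed measures of mass 1. With $\xi=A-\theta\eta$, we obtain

$$w_i:=\int z^2\,d\nu_i=(u_i-\xi+a_i)^2-B+b_i=O(\ell^2+d_i^2).$$

Since $d_i\le T$, equation (4) shows that $\rho_i\to1$ uniformly and that

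$$\log\rho_i=-\frac{w_i}{2m}+O\Big(\frac{\ell^4+d_i^4}{m^2}\Big).$$

We sum over $i$. We have $\sum_ia_i^2\le A$ and, because $a_id_i\le b_i$, also $\sum_ia_i|u_i-\xi|\le\theta B+A(A+2)$. The terms of $w_i$ containing $a_i$ or $b_i$ thus add up to $O(\ell^2)$, and

$$\log Z=\tfrac12\big(B-U_2+2\xi U_1-\xi^2\big)+O\Big(\frac{\ell^4}m+\frac1{m^2}\sum_id_i^4\Big).$$

Write $\xi U_1=-\xi+\xi(U_1+1)$ and insert the means from Lemma 2. This gives $\log Z=\Phi-1+Y+O(R)$ on $\Omega$, where

$$Y=\tfrac12(B-\mathbb EB)-\tfrac12(U_2-\mathbb EU_2)-(A-\mathbb EA),$$

$$R=\frac{\ell^4}m+\frac1{m^2}\sum_id_i^4+\xi^2+(U_1+1)^2.$$

Both $Y$ and $R$ are bounded on $\Omega$, so on this event

$$Z=e^{\Phi-1}\big(1+Y+O(Y^2+R)\big).$$

We have $\mathbb EY=0$. Lemma 2 and $\mathbb Ed_i^4=O(\ell^4)$ give $\mathbb E[Y^2+R]=O(\ell^4/m)$. By the Cauchy–Schwarz inequality and Lemmas 2 and 3, both $\mathbb E[|Y|\mathbf 1_{\Omega^c}]$ and $\mathbb E[Z\mathbf 1_{\Omega^c}]$ are at most $e^{O(\ell^3)-cT/2}=o(1/m)$. Since $\Phi\ge0$ for large $m$, we conclude that

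$$\mathbb E[Z]=e^{\Phi-1}(1+O(\ell^4/m)).$$

Lemma 1 gives the first formula. For the second, take $\theta=1$ and use $\psi(2)=1-\gamma$. $\square$

If the entries of $M$ were independent and identically distributed, the fraction of decent models would be $m^{-m}$. The row constraints multiply it by a factor that grows faster than any power of $m$. The formula is not meant for small $m$: at $m=4$, its leading term is about $0.0062$, against the exact value $0.0148\ldots$

### 4.3 Stable Models with Many Classes

Theorem 4 gives $\log v_{m,1}\sim-m\log m$. We now determine how this exponent grows with the size of the groups.

**Theorem 5.** *If $1\le s=o(m)$, then $\log v_{m,s}=-(1+o(1))\,ms\log(m/s)$.*

*Proof.* Put $\tau=\log(m/s)$, so that $\tau\to\infty$ and $s\tau/m\to0$. Fix $0<\varepsilon<1/4$. We write $M_{ij}=E_{ij}/\sum_lE_{il}$ with independent standard exponential variables $E_{ij}$.

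*Lower bound.* Let $t=(1+\varepsilon)\tau/m$. Condition (1) holds if all diagonal entries are at least $st$ and all other entries are at most $t$. In row $i$, the diagonal requirement has probability $(1-st)^{m-1}=e^{-(1+\varepsilon+o(1))s\tau}$.

The ratios $E_{ij}/\sum_{l\ne i}E_{il}$, $j\ne i$, are independent of $M_{ii}$ and are upper bounds for the $M_{ij}$. All $E_{ij}$ with $j\ne i$ are at most $\tau$ with probability $(1-s/m)^{m-1}=e^{-O(s)}$. Given this, their sum exceeds $m/(1+\varepsilon)$ with probability tending to 1, by Chebyshev's inequality, and the ratios are then at most $t$. Since the rows are independent,

$$\log v_{m,s}\ge-(1+\varepsilon+o(1))\,ms\tau.$$

*Upper bound.* Reveal the first $r=\lceil\varepsilon m\rceil$ rows of $E$. Call an entry *large* if it is at least $(1-\varepsilon)\tau$. This has probability $p=se^{\varepsilon\tau}/m$, and $mp/(s\tau)\to\infty$. Call a revealed row *usable* if its sum is at most $(1+\varepsilon)m$ and it has at least $s$ large off-diagonal entries. By Chernoff's bounds, a row is unusable with probability at most $2e^{-cmp}$, where $c>0$ depends only on $\varepsilon$.

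Consider two exceptional events:

- At least $r/2$ revealed rows are unusable.
- Some submatrix with at least $r/2$ revealed rows and at least $\varepsilon m$ columns has no large entry.

By a union bound, each has probability at most $4^me^{-c'm^2p}$. For any fixed $C$, this is eventually smaller than $e^{-Cms\tau}$.

Outside these events, at least $(1-2\varepsilon)m-1$ unrevealed indices $i$ have a large entry $E_{ki}$ in some usable row $k$. For each such $i$, choose a set $S_i\ni i$ of $s$ large off-diagonal positions of that row, using only the revealed rows. Then $k\notin S_i$, and (1) requires

$$M_i(S_i)\ge M_k(S_i)\ge x:=\frac{(1-\varepsilon)s\tau}{(1+\varepsilon)m}.$$

Given the revealed rows, the $M_i(S_i)$ are independent, and each is distributed as the $s$th smallest of $m-1$ uniform variables on $[0,1]$. Let $X$ be binomial with parameters $m-1$ and $x$. Markov's inequality for $\tau^{-X}$ bounds the probability of each requirement by

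$$\mathbb P(X<s)\le\tau^s(1-x+x/\tau)^{m-1}=e^{-(1+o(1))mx}.$$

Therefore

$$\log v_{m,s}\le-\Big(\frac{(1-2\varepsilon)(1-\varepsilon)}{1+\varepsilon}+o(1)\Big)ms\tau.$$

Letting $\varepsilon\to0$ in both bounds completes the proof. $\square$

When all mergers are allowed, criterion (2) leads to an explicit constant. The lower bound below is the typical-set argument of information theory (Cover & Thomas 2006, Chapter 8).

**Theorem 6.** *Let $K=m(m-1)$. For every $m\ge2$,*

$$v_m\le\frac{K^K}{K!}\binom{2m-2}{m-1}^{-m},$$

*and as $m\to\infty$,*

$$\log v_m=-(\log4-1)\,m^2+O\big(m^{3/2}\sqrt{\log m}\big).$$

*Proof.* We use the $K$ off-diagonal entries as coordinates, so the ROC space has volume $((m-1)!)^{-m}$. Inequalities (2) imply that each row of $N$ has sum at most 1. The stable models are therefore exactly the non-negative solutions of (2) with zero diagonal.

*Upper bound.* Sort column $j$ of $N$ as $0=z_0\le z_1\le\dots\le z_{m-1}$, where $z_0$ is the diagonal entry, and put $t_{jr}=z_r-z_{r-1}$. This spacing contributes to the maximum of $\binom m2-\binom r2$ pairs of entries of the column. Averaging (2) over all pairs gives

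$$\sum_j\sum_{r=1}^{m-1}\frac{(m-r)(m+r-1)}{K}\,t_{jr}\le1.$$

For each $j$, the product of the coefficients is $(2m-2)!/K^{m-1}$. This simplex thus has volume $K^K/\big(K!\,((2m-2)!)^m\big)$. We multiply by the $((m-1)!)^m$ possible orderings within the columns and divide by the volume of the ROC space. This gives the stated bound, whose logarithm is $(1-\log4)m^2+O(m\log m)$.

*Lower bound.* Let $X$ have zero diagonal and independent off-diagonal entries with distribution function $\tanh x$ on $[0,\infty)$. Their density is $g(x)=1-\tanh^2x$. The maximum of two independent such entries has mean $\int_0^\infty(1-\tanh^2x)\,dx=1$, and

$$H:=\mathbb E[-\log g(X_{01})]=-\int_0^1\log(1-u^2)\,du=2-\log4.$$

For fixed $i\ne k$, the variables $\max(X_{ij},X_{kj})$ are independent, with means at most 1 and uniformly exponential tails. For a large constant $C$, Bernstein's inequality (Boucheron et al. 2013, Chapter 2) and a union bound show that, with probability at least $3/4$,

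$$\sum_j\max(X_{ij},X_{kj})\le m^*:=m+C\sqrt{m\log m}\qquad\text{for all } i<k.$$

By Chebyshev's inequality, we also have $\prod_{i\ne j}g(X_{ij})\le e^{-KH+Cm}$ with probability at least $3/4$. The set where both properties hold has probability at least $1/2$, and the joint density is at most $e^{-KH+Cm}$ on it. Its volume is thus at least $\frac12e^{KH-Cm}$. After division by $m^*$, its elements satisfy (2). Hence

$$v_m\ge\tfrac12\,((m-1)!)^m\,(m^*)^{-K}e^{KH-Cm}.$$

By Stirling's formula, the logarithm of the right side is $(H-1)m^2+O(m^{3/2}\sqrt{\log m})$, and $H-1=1-\log4$. $\square$

## 5 Conclusion

The likelihood ratio criterion is the first of $\lfloor m/2\rfloor$ distinct ways of doing at least as well as chance, indexed by the size of the groups that may be merged. The distinction appears only from four classes on. The first level then covers class-weighted error rates, and the last covers every cost satisfying the triangle inequality. Each level has an explicit test on pairs of rows of the confusion matrix.

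These requirements differ greatly in strength. The fraction of decent models is $1/2$, $1/10$ and $5479/369600$ for two, three and four classes, and is asymptotic to $m^{-m}e^{(\log m+\gamma-1)^2/2}$. The fraction of stable models is only $(e/4)^{(1+o(1))m^2}$. With many classes, all but a vanishing proportion of decent models become bad, for suitable prevalences, after a single pair of classes is merged. We have not determined the exact fraction of decent models for $m\ge5$, or the leading constant of $\log v_{m,s}$ when $s/m$ tends to a limit strictly between $0$ and $1/2$.
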